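# Offline Reinforcement Learning with Covering Distributions: A Short Proof by Policy Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample guarantee of Mao (2023) for offline RL with a covering distribution. Its main obstacle is a circularity: only near-optimal policies are covered, yet coverage of the learned policy is needed to show that it is near-optimal. The original proof resolves this by an induction over non-stationary switching policies, followed by a truncation argument. We replace both with the intermediate value theorem, applied on the segment from an optimal policy to the learned one. The rest of the proof needs only Hoeffding's inequality, one flow identity and the Cauchy–Schwarz inequality. We obtain the full theorem for the same algorithm, with the dependence on the policy-ratio bound improved from $U_{\mathcal B}$ to $\sqrt{U_{\mathcal B}}$.

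## 1 Introduction and related works

Offline reinforcement learning (offline RL) asks for a good policy given only a fixed set of transitions. A guarantee must assume something about what the data cover and something about what the function classes contain. The setting of interest here has partial coverage and requires only a few specified functions to be realizable.

From the *estimation perspective*, Uehara et al. (2023) showed that a penalized minimax estimator recovers $Q^\star$ in $L^2$ when $Q^\star$ and one Lagrange multiplier are realizable. Bellman completeness is not required.

From the *decision perspective*, a good estimate of $Q^\star$ need not yield a good policy, because the policy may reach states where the estimate is uncontrolled. Chen and Jiang (2022) prevent this with an action gap, Zhan et al. (2022) use regularization, and Uehara et al. (2023) use either regularization or a soft margin. Liu et al. (2026) unify and sharpen the gap and regularization results for $Q^\star$-approximation in a decision-estimation framework.

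Mao (2023) instead assumes access to a distribution that covers all near-optimal policies, and proves a gap-free guarantee for an algorithm called VOPR. That proof, the only one we know, studies policies that follow the learned policy up to time $i$ and act optimally afterwards. It carries coverage and near-optimality from $i$ to $i+1$ and then lets $i$ grow. This suggests a question:

> *Can the learned policy be shown to be covered without following it through time?*

It can. Move linearly from an optimal policy to the learned one. If the suboptimality reached the coverage radius before the endpoint, coverage would apply there and would force the suboptimality strictly below that radius. So the whole segment is covered. Table 1 compares the two proofs.

**Table 1: Two proofs of the VOPR guarantee**

| Step | Mao (2023) | This paper |
|---|---|---|
| Advantage to return | Switching policies, occupancies split by time, induction, truncation | Intermediate value theorem |
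| Transition operator | Lemmas on linearity, adjoint, norm and inverse | One flow identity, used twice |
| $L^2$ error of $\hat q$ | Four auxiliary lemmas and a five-term decomposition | The same idea, as one upper and one lower bound |
| Error to advantage | Two changes of measure, then $L^1\le L^2$ | One Cauchy–Schwarz inequality |
| Factor in the bound | $4U_{\mathcal B}$ | $\sqrt{8U_{\mathcal B}}$ |

We make two contributions:

- (Section 3) A short interpolation argument that turns a small average advantage loss into near-optimality.
- (Section 4) A self-contained proof of Theorem 1 of Mao (2023), with a smaller bound and a smaller required coverage radius.

## 2 Preliminaries

This section fixes the setting, which is that of Mao (2023). We write $\langle m,f\rangle=\int f\,dm$, and $fm$ denotes the measure with density $f$ relative to $m$.

**Markov decision processes.** Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ with deterministic rewards in $[0,R_{\max}]$ and $\gamma\in(0,1)$. Put $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ started from $\mu_0$ has return and state occupancy

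$$J_\pi=\sum_{i\ge0}\gamma^i\,\mathbb E_\pi[r_i],\qquad \mu_\pi=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_\pi(s_i\in\cdot).$$

Policies are stationary and possibly randomized unless stated otherwise. We abbreviate $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$ and define

$$K_\pi f(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}f(s',\pi),\qquad T^\star f(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}f(s',a').$$

Let $\pi_e^\star$ be a policy that is optimal from every state, with return $J^\star$ and value functions $V^\star,Q^\star$. The Bellman equations read

$$V^\star(s)=\max_aQ^\star(s,a)=Q^\star(s,\pi_e^\star),\qquad Q^\star=T^\star Q^\star=R+\gamma K_{\pi_e^\star}Q^\star. \tag{1}$$

**Offline learning with a covering distribution.** The dataset $\mathcal D$ contains $N$ i.i.d. tuples $(s,a,r,s')$, where $(s,a)\sim d^{\mathcal D}$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. The learner also knows a state-action distribution $d_c=\mu_c\times\pi_c$, and $\|\cdot\|$ denotes the norm of $L^2(d_c)$.

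The learner uses a finite value class $\mathcal Q$, a finite weight class $\mathcal W$ and a policy-ratio class $\mathcal B$. A ratio $\beta\in\mathcal B$ defines the policy $\pi_\beta(\cdot\mid s)=\beta(s,\cdot)\pi_c(\cdot\mid s)$. As in the original setting, all functions are measurable and the displayed maxima are attained.

**The flow identity.** Let $P_\pi$ advance a state-action measure by one step under $\pi$, so that $\langle P_\pi\rho,f\rangle=\langle\rho,K_\pi f\rangle$. For finite measures $\rho,d$ and bounded $f$,

$$\rho=d+\gamma P_\pi\rho\quad\Longrightarrow\quad\langle\rho,\,f-\gamma K_\pi f\rangle=\langle d,f\rangle. \tag{2}$$

This follows by integrating $f$ against both sides of the premise.

## 3 From $Q^\star$ to a near-optimal policy, along a segment

Define the advantage loss of a policy by

$$g_\pi(s)=V^\star(s)-Q^\star(s,\pi)\ \ge 0.$$

An accurate estimate of $Q^\star$ will give a policy with small $\langle\mu_c,g_\pi\rangle$. Section 3.1 explains why this does not immediately control the return, and Section 3.2 supplies the missing step.

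### 3.1 The circularity of near-optimal coverage

The return depends on the advantage loss under the policy's own occupancy. We prove the following standard fact in Appendix A.

**Lemma 1** (Performance difference; Kakade and Langford, 2002)**.** *For every policy $\pi$,*

$$(1-\gamma)(J^\star-J_\pi)=\langle\mu_\pi,g_\pi\rangle.$$

To replace $\mu_\pi$ by $\mu_c$, we have only the following hypothesis.

**Assumption 1** (Near-optimal coverage)**.** Every policy $\pi$ with $J^\star-J_\pi\le\varepsilon_c$ satisfies $\mu_\pi\le C_c\,\mu_c$.

Mao (2023) imposes this on the larger class of possibly non-stationary policies. In either form, it applies only to a policy already known to be near-optimal.

### 3.2 Breaking the circle by interpolation

**Lemma 2** (From advantage loss to return)**.** *Suppose Assumption 1 holds with $\varepsilon_c>0$. If a policy $\pi$ and a number $\eta$ satisfy*

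$$\frac{C_c}{1-\gamma}\langle\mu_c,g_\pi\rangle\le\eta\le\varepsilon_c,$$

*then $J^\star-J_\pi\le\eta$.*

*Proof.* For $t\in[0,1]$, let $\pi_t=(1-t)\pi_e^\star+t\pi$ and $\Delta(t)=J^\star-J_{\pi_t}$. The policy $\pi_t$ tosses an independent coin of bias $t$ at each step. Conditioning on the first $i+1$ coins shows that $\mathbb E_{\pi_t}[r_i]\in[0,R_{\max}]$ is a polynomial in $t$. The series for $J_{\pi_t}$ converges uniformly, so $\Delta$ is continuous.

Since $g_{\pi_t}=t\,g_\pi\ge0$, Lemma 1 and Assumption 1 give

$$\Delta(t)\le\varepsilon_c\quad\Longrightarrow\quad\Delta(t)=\frac{t\,\langle\mu_{\pi_t},g_\pi\rangle}{1-\gamma}\le t\eta. \tag{3}$$

For $t<1$ we have $t\eta<\varepsilon_c$, so (3) rules out $\Delta(t)=\varepsilon_c$. As $\Delta(0)=0$, the intermediate value theorem forces $\Delta(1)\le\varepsilon_c$. Now apply (3) at $t=1$. ∎

**Remark 1** (Origin of the ideas)**.** Statewise mixtures of policies appear in conservative policy iteration (Kakade and Langford, 2002). Localizing an estimator along the segment to its target is a known device in convex M-estimation (e.g., van de Geer, 2007). The last step is a standard continuity argument (e.g., Tao, 2006, §1.3). Our contribution is to apply these ideas to near-optimal coverage.

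**Remark 2** (Stationary policies)**.** Non-stationary policies produce no occupancies beyond those of stationary randomized policies (Laroche and Tachet des Combes, 2023). We therefore do not count the stationary form of Assumption 1 as a real weakening. Our proof does not use that equivalence.

## 4 Algorithm and analysis

We now apply Lemma 2 to VOPR. Section 4.1 lists the remaining assumptions, Section 4.2 proves the theorem, and Section 4.3 relates the proof to earlier work.

> **Algorithm 1: VOPR** (Mao, 2023)
>
> **Input:** $\mathcal D,\mathcal Q,\mathcal W,\mathcal B,d_c$.
>
> 1. Choose $\hat q\in\arg\min_{q\in\mathcal Q}\max_{w\in\mathcal W}\hat{\mathcal L}(q,w)$, where
> $$\hat{\mathcal L}(q,w)=\tfrac12\|q\|^2+\frac1N\sum_{(s,a,r,s')\in\mathcal D}w(s,a)\Big[r+\gamma\max_{a'}q(s',a')-q(s,a)\Big].$$
> 2. Choose $\hat\beta\in\arg\max_{\beta\in\mathcal B}\langle\mu_c,\hat q(\cdot,\pi_\beta)\rangle$.
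>
> **Output:** $\hat\pi=\pi_{\hat\beta}$.

### 4.1 Data and function assumptions

We group Assumptions 3–8 of Mao (2023) by function class.

**Assumption 2** (Values)**.** Every $q\in\mathcal Q$ takes values in $[0,V_{\max}]$, and $Q^\star\in\mathcal Q$.

**Assumption 3** (Weights)**.** Every $w\in\mathcal W$ takes values in $[0,U_{\mathcal W}]$. For some $w^\star\in\mathcal W$, the measure $\rho^\star=w^\star d^{\mathcal D}$ satisfies

$$\rho^\star=Q^\star d_c+\gamma P_{\pi_e^\star}\rho^\star. \tag{4}$$

**Assumption 4** (Policy ratios)**.** Every $\beta\in\mathcal B$ takes values in $[0,U_{\mathcal B}]$ and satisfies $\beta(s,\pi_c)=1$ for all $s$. Some $\beta^\star\in\mathcal B$ has $\pi_{\beta^\star}=\pi_e^\star$.

**Remark 3** (Correspondence with the original)**.** The original weight condition is $\rho^\star=(I-\gamma P_{\pi_e^\star})^{-1}(Q^\star d_c)$. Applying $I-\gamma P_{\pi_e^\star}$ gives (4), so we never invert an operator. The original theorem also lists a data concentrability condition. As noted there, it is subsumed by the conditions on $\mathcal W$, and we do not use it.

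### 4.2 Finite-sample guarantee

**Theorem 1** (Guarantee for VOPR)**.** *For $\delta\in(0,1)$, let*

$$\varepsilon_{\rm stat}=U_{\mathcal W}V_{\max}\sqrt{\frac{2\log(2|\mathcal Q||\mathcal W|/\delta)}{N}},\qquad \eta=\frac{C_c\sqrt{8U_{\mathcal B}\,\varepsilon_{\rm stat}}}{1-\gamma}.$$

*Suppose Assumptions 1–4 hold and $\varepsilon_c\ge\eta$. Then, with probability at least $1-\delta$,*

$$J^\star-J_{\hat\pi}\ \le\ \eta\ \le\ \frac{4C_cU_{\mathcal B}\sqrt{\varepsilon_{\rm stat}}}{1-\gamma}.$$

Theorem 1 of Mao (2023) assumes that $\varepsilon_c$ is at least the rightmost quantity and bounds $J^\star-J_{\hat\pi}$ by that quantity. It is therefore contained in this statement.

The proof uses two estimates, both proved in Appendix B.

**Lemma 3** ($L^2$ error; Uehara et al., 2023; Mao, 2023)**.** *Under Assumptions 2 and 3, $\|\hat q-Q^\star\|^2\le4\varepsilon_{\rm stat}$ with probability at least $1-\delta$.*

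**Lemma 4** (From $L^2$ error to advantage loss)**.** *Under Assumption 4, $\langle\mu_c,g_{\hat\pi}\rangle\le\sqrt{2U_{\mathcal B}}\,\|\hat q-Q^\star\|$.*

*Proof of Theorem 1.* Normalization forces $C_c\ge1$ and $U_{\mathcal B}\ge1$. The latter gives $\sqrt{8U_{\mathcal B}}\le4U_{\mathcal B}$, which is the second inequality.

By Remark 4 below, we may assume $\varepsilon_{\rm stat}>0$, so that $\varepsilon_c\ge\eta>0$. Lemmas 3 and 4 give $\langle\mu_c,g_{\hat\pi}\rangle\le\sqrt{8U_{\mathcal B}\varepsilon_{\rm stat}}$ with probability at least $1-\delta$. On this event, Lemma 2 gives $J^\star-J_{\hat\pi}\le\eta$. ∎

**Remark 4** (The trivial case)**.** If $\varepsilon_{\rm stat}=0$, then $V_{\max}=0$ or $U_{\mathcal W}=0$. In both cases $Q^\star d_c=0$, by (4) in the second case. Hence $\langle\mu_c,V^\star\rangle=\langle d_c,\beta^\star Q^\star\rangle=0$. Since $(1-\gamma)\mu_0\le\mu_{\pi_e^\star}\le C_c\mu_c$, we get $J^\star=0$, and every policy is optimal.

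### 4.3 Comparison with related works

**The original analysis.** The algorithm, the assumptions and the route through the advantage loss are due to Mao (2023). Our Lemma 2 has the conclusion of Lemma 3 of that paper, and its proof is the main simplification. Our Lemma 4 keeps the difference of the two policy ratios together instead of treating each ratio separately. Cauchy–Schwarz then gives the factor $\sqrt{U_{\mathcal B}}$.

**Minimax value estimation.** The estimator and the multiplier $w^\star$ come from Uehara et al. (2023), and Mao (2023) adapted them to $d_c$. Our proof of Lemma 3 condenses their saddle-point argument. We claim no new idea in that step.

**Gaps and regularization.** Chen and Jiang (2022), Zhan et al. (2022) and Liu et al. (2026) work with single-policy coverage, additional structure and different algorithms. We use none of their results.

**Limitations of our argument.** The rate remains $N^{-1/4}$. Lemma 2 also needs a positive coverage radius, so it does not recover the population-level statement in Lemma 2 of Mao (2023), where only exactly optimal policies are covered. The finite-sample theorem does not depend on that statement.

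## 5 Conclusion and further work

The VOPR guarantee follows from an $L^2$ estimate, the Cauchy–Schwarz inequality and the fact that the segment from an optimal policy to the learned policy cannot leave the covered set. The last fact does not depend on the estimator, so any sharper $L^2(d_c)$ estimate of $Q^\star$ would immediately give a sharper policy guarantee. We do not settle whether such an estimate is possible under the same assumptions.

## A Detailed proofs for Section 3

### A.1 Proof of Lemma 1

Let

$$\rho=\sum_{i\ge0}\gamma^i\,\mathbb P_\pi\big((s_i,a_i)\in\cdot\big)=\frac{\mu_\pi\times\pi}{1-\gamma}.$$

Separating the term $i=0$ gives $\rho=\mu_0\times\pi+\gamma P_\pi\rho$. Apply (2) to $f(s,a)=V^\star(s)$, for which $\gamma K_\pi f=Q^\star-R$ by (1):

$$J^\star=\langle\rho,\,V^\star-Q^\star+R\rangle=\frac{\langle\mu_\pi,g_\pi\rangle}{1-\gamma}+J_\pi.\qquad∎$$

## B Detailed proofs for Section 4

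### B.1 Proof of Lemma 3

For fixed $(q,w)$, the mean of $\hat{\mathcal L}(q,w)$ is

$$\mathcal L(q,w)=\tfrac12\|q\|^2+\langle w\,d^{\mathcal D},\,T^\star q-q\rangle.$$

Both $r+\gamma\max_{a'}q(s',a')$ and $q(s,a)$ lie in $[0,V_{\max}]$. Each summand in $\hat{\mathcal L}$ therefore lies in $[-b,b]$, where $b=U_{\mathcal W}V_{\max}$.

Hoeffding's inequality (Hoeffding, 1963) says that an average of $N$ i.i.d. variables in $[-b,b]$ differs from its mean by more than $b\sqrt{2\log(2/p)/N}$ with probability at most $p$. Take $p=\delta/(|\mathcal Q||\mathcal W|)$ and a union bound. With probability at least $1-\delta$, we have $|\hat{\mathcal L}-\mathcal L|\le\varepsilon_{\rm stat}$ on all of $\mathcal Q\times\mathcal W$. We work on this event.

By (1), $\mathcal L(Q^\star,w)=\frac12\|Q^\star\|^2$ for every $w$. The choice of $\hat q$ thus gives

$$\mathcal L(\hat q,w^\star)-\varepsilon_{\rm stat}\le\max_{w\in\mathcal W}\hat{\mathcal L}(\hat q,w)\le\max_{w\in\mathcal W}\hat{\mathcal L}(Q^\star,w)\le\tfrac12\|Q^\star\|^2+\varepsilon_{\rm stat}. \tag{5}$$

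For a lower bound, put $e=\hat q-Q^\star$. A maximum is at least an average, so (1) gives

$$T^\star\hat q-\hat q\ \ge\ R+\gamma K_{\pi_e^\star}\hat q-\hat q=-(e-\gamma K_{\pi_e^\star}e).$$

Integrate against $\rho^\star\ge0$ and apply (2) to (4):

$$\mathcal L(\hat q,w^\star)\ \ge\ \tfrac12\|\hat q\|^2-\langle d_c,Q^\star e\rangle=\tfrac12\|Q^\star\|^2+\tfrac12\|e\|^2. \tag{6}$$

Together, (5) and (6) give $\|e\|^2\le4\varepsilon_{\rm stat}$. ∎

### B.2 Proof of Lemma 4

For $\beta\in\mathcal B$ and bounded $f$, we have $\langle\mu_c,f(\cdot,\pi_\beta)\rangle=\langle d_c,\beta f\rangle$. Put $h=\beta^\star-\hat\beta$. The choice of $\hat\beta$ gives $\langle d_c,h\hat q\rangle\le0$, so by Cauchy–Schwarz,

$$\langle\mu_c,g_{\hat\pi}\rangle=\langle d_c,hQ^\star\rangle\le\langle d_c,h(Q^\star-\hat q)\rangle\le\|h\|\,\|\hat q-Q^\star\|.$$

Both ratios lie in $[0,U_{\mathcal B}]$, so $h^2\le U_{\mathcal B}(\beta^\star+\hat\beta)$. Both have mean one under $d_c$, so $\|h\|^2\le2U_{\mathcal B}$. ∎
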